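\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,enumitem,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\grad}{\nabla}

\title[Three Gradients Replace a Proximal Solve]{Three Gradients Replace a Proximal Solve: Exact Douglas--Rachford Rates with the Smallest Fixed Inner Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Douglas--Rachford splitting (DRS) for
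\[
  \min_x f(x)+g(x)
\]
solves one proximal subproblem for $f$ at each iteration. Let $f$ be smooth and strongly convex with condition number $\kappa$, and let $g$ be convex. Maharramov showed that a fixed number of gradients can stand in for this solve if a small-gain condition holds. At the best DRS parameters, that condition needs a budget of order $\sqrt\kappa\log\kappa$, and the guaranteed rate is worse than that of exact DRS.

We give an inner routine that uses three gradients. With it, DRS converges globally with exactly the Giselsson--Boyd factor of the exact method, for every proximal parameter and every admissible relaxation. No small-gain condition is needed.

We also determine the best dimension-free rate of deterministic methods that use $b$ gradients per proximal step for $g$. With $q=\kappa^{-1/2}$, the known value $1-q$ for $b=1$ is followed by $1+q^2-q\sqrt{3+q^2}$ for $b=2$ and by $(1-q)/(1+q)$ for all $b\ge3$. Thus, for every $\kappa>1$, two gradients are too few and a fourth does not help.
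\end{abstract}

\maketitle

\section{Introduction}

Our problem is
\begin{equation}\label{eq:problem}
  \min_{x\in\Hcal} f(x)+g(x).
\end{equation}
Here $\Hcal$ is a real Hilbert space, $f$ is $\sigma$-strongly convex with $\beta$-Lipschitz gradient, $\sigma>0$, and $g$ is proper, closed, and convex. The proximal maps $P_{\gamma g}$ are available, whereas $f$ is accessed through values and gradients. Put $\kappa=\beta/\sigma$ and $q=\kappa^{-1/2}$.

Given $\gamma,\alpha>0$, DRS \cite{LM} repeats
\begin{equation}\label{eq:drs}
  x_k\approx P_{\gamma f}z_k,\qquad
  y_k=P_{\gamma g}(2x_k-z_k),\qquad
  z_{k+1}=z_k+2\alpha(y_k-x_k).
\end{equation}
The point $P_{\gamma f}z_k$ is the zero of
\[
  r_k(x):=\gamma\grad f(x)+x-z_k .
\]
This map is $m$-strongly monotone and $L$-Lipschitz, where $m:=1+\gamma\sigma$ and $L:=1+\gamma\beta$. Giselsson and Boyd \cite{GB} proved that the exact iteration contracts with factor
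\begin{equation}\label{eq:rho}
  \rho:=|1-\alpha|+\alpha\delta,\qquad
  \delta:=\max\left\{\frac2m-1,\ 1-\frac2L\right\},
\end{equation}
whenever $\rho<1$. The smallest value is $\rho=(1-q)/(1+q)$, reached at $\alpha=1$ and $\gamma=\gamma_\star:=(\sigma\beta)^{-1/2}$.

How many gradients does it take to imitate the exact iteration? The curvature-recycling method CR-DRS of Maharramov \cite{M} tests a quasi-Newton candidate against a tolerance $\theta_Q$ and takes $b_0$ gradient steps if the candidate fails. Its main theorem \cite[Thm.~3.1]{M} gives linear convergence under the small-gain condition
\begin{equation}\label{eq:smallgain}
  \max\left\{\theta_Q,\Bigl(\frac{L-m}{L+m}\Bigr)^{b_0}\right\}
  <\frac{1-\rho}{1-\rho+4\alpha/m},
\end{equation}
with a guaranteed factor strictly above $\rho$. At the best parameters the right side is $1/(1+2\sqrt\kappa)$. This forces $b_0\ge(\frac14-o(1))\sqrt\kappa\log\kappa$.

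Such a large budget is the price of keeping $x_k$ close to $P_{\gamma f}z_k$. But the proof of \eqref{eq:rho} uses only one property of the proximal point, a sector inequality. We show that this inequality may fail at individual iterations, provided that a nonnegative stored quantity pays for each failure. Three gradients suffice to arrange this.

We prove three results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item With three gradients per iteration, \eqref{eq:drs} converges with factor $\rho$ for all $\gamma,\alpha$ such that $\rho<1$ (Theorem~\ref{thm:main}). Compared with \cite[Thm.~3.1]{M}, condition \eqref{eq:smallgain} disappears, the budget is an absolute constant, and nothing is lost in the rate. Only the inner routine changes.
\item No deterministic method with two gradients per proximal step attains the best value of $\rho$. We find the optimal rate for that budget in closed form and give a method that attains it (Theorem~\ref{thm:budget}).
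\item No larger budget and no curvature model improves the best rate in (i) uniformly in the dimension (Theorem~\ref{thm:budget}).
\end{enumerate}

Earlier work falls into three groups. Inexact DRS with summable or relative errors \cite{EB,EY} prescribes an accuracy for each solve and leaves its cost open. Gradient sliding \cite{Lan} separates the costs of two oracles up to constant factors. From it we borrow the idea of returning an average while warm-starting from the last inner iterate. Finally, exact constants are known for one gradient per iteration. The triple momentum method \cite{VFL} and ITEM \cite{TD} attain the factor $1-q$ for $g=0$, and Drori and Taylor \cite{DT} showed that it is optimal. Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{UBDT} extended both methods to \eqref{eq:problem}, as Prox-TMM and Prox-ITEM. Theirs is the best previous bound we know for this class, and it is the case $b=1$ of Theorem~\ref{thm:budget}. Our storage function is the one used in \cite{TD,UBDT}, and our hard functions adapt those of \cite{DT}. Table~\ref{tab:compare} compares the guarantees.

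\begin{table}[ht]
\centering
\caption{Worst-case guarantees, with $\gamma=\gamma_\star$ and $\alpha=1$ for DRS. The last two columns give the coefficient of $\log(1/\varepsilon)$ in the work needed for accuracy $\varepsilon$, to leading order as $\kappa\to\infty$.}
\label{tab:compare}
\scriptsize
\begin{tabular}{@{}lcccc@{}}
\toprule
Method & Budget & Factor per iteration & Calls to $\grad f$ & Proximal calls\\
\midrule
CR-DRS \cite{M} & $\ge\frac14\sqrt\kappa\log\kappa$ & $>(1-q)/(1+q)$ & $\ge\frac18\kappa\log\kappa$ & $\ge\frac12\sqrt\kappa$\\[2pt]
Prox-ITEM \cite{UBDT} & $1$ & $1-q$ & $\sqrt\kappa$ & $\sqrt\kappa$\\[2pt]
Section~\ref{sec:two} & $2$ & $1+q^2-q\sqrt{3+q^2}$ & $\frac2{\sqrt3}\sqrt\kappa$ & $\frac1{\sqrt3}\sqrt\kappa$\\[2pt]
Algorithm~\ref{alg:three} & $3$ & $(1-q)/(1+q)$ & $\frac32\sqrt\kappa$ & $\frac12\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:method} introduces the routine and its storage function. Section~\ref{sec:global} proves (i), and Section~\ref{sec:budget} proves (ii) and (iii). Section~\ref{sec:scope} discusses costs and limitations. The standard facts that we use are stated in Appendix~\ref{app:facts}.

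\section{DRS with a three-gradient inner routine}\label{sec:method}

\subsection{Notation and parameters}

Let $x_\star$ solve \eqref{eq:problem}, and put $z_\star:=x_\star+\gamma\grad f(x_\star)$ and $R_{\gamma g}:=2P_{\gamma g}-I$. If $\sigma=\beta$, the routine below returns $P_{\gamma f}z_k$ exactly and \cite{GB} applies. We therefore assume $\sigma<\beta$ and set
\[
  D:=L-m,\qquad \tau:=\frac mL,\qquad \omega:=1-\tau=\frac DL .
\]
The averaging weights and their sum are
\[
  (\mu_1,\mu_2,\mu_3):=(\omega^3,\ \omega+\omega^2,\ 1),\qquad
  W:=(1+\omega)(1+\omega^2)=\frac{1-\omega^4}{\tau}.
\]

\subsection{The inner routine}

As in \cite{M}, we keep an anchor $a_{k-1}$ together with its gradient, so that $r_k(a_{k-1})$ is available at no cost. At each new point we also form the long step
\[
  \ell_k(v):=v-\frac1m r_k(v).
\]
It minimizes the quadratic lower model of the subproblem at $v$; compare \cite{BLS}. The routine returns an average of three long steps, and its last query becomes the next anchor.

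\begin{algorithm}[ht]
\caption{DRS with three gradients per iteration}\label{alg:three}
\begin{algorithmic}[1]
\REQUIRE $z_0$; an anchor $a_{-1}$ and $\grad f(a_{-1})$; parameters $\gamma,\alpha,\sigma,\beta$.
\FOR{$k=0,1,2,\ldots$}
\STATE $v_1=a_{k-1}-\frac1L r_k(a_{k-1})$; evaluate $\grad f(v_1)$.
\STATE $v_2=v_1-\frac{1+\omega}L r_k(v_1)$; evaluate $\grad f(v_2)$.
\STATE $v_3=v_2-\frac1L r_k(v_2)+\omega\tau\bigl(\ell_k(v_2)-\ell_k(v_1)\bigr)$; evaluate $\grad f(v_3)$.
\STATE $x_k=\frac1W\sum_{j=1}^3\mu_j\ell_k(v_j)$ and $a_k=v_3$.
\STATE $y_k=P_{\gamma g}(2x_k-z_k)$ and $z_{k+1}=z_k+2\alpha(y_k-x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Centering and the storage function}

The function $\psi:=\gamma f-\frac{\gamma\sigma}2\norm{\cdot}^2$ is convex and $D$-smooth. Define
\begin{equation}\label{eq:S}
  S(a):=\psi(a)-\psi(x_\star)-\ip{\grad\psi(x_\star)}{a-x_\star}
   -\frac{\norm{\grad\psi(a)-\grad\psi(x_\star)}^2}{2D}.
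\end{equation}
In the proofs of upper bounds we \emph{center} the problem. This means replacing $f$ and $g$ by
\[
  f(x_\star+\cdot)-f(x_\star)-\ip{\grad f(x_\star)}{\cdot}
  \quad\text{and}\quad
  g(x_\star+\cdot)+\ip{\grad f(x_\star)}{\cdot}.
\]
Subtracting $z_\star$ from $z_k$, and $x_\star$ from all other points, leaves the residuals unchanged. It turns a run of Algorithm~\ref{alg:three} into a run for the centered problem, with the same values of $S$. After centering, $x_\star=z_\star=0$, $\psi(0)=0$, $\grad\psi(0)=0$, and $0\in\partial g(0)$. Fact~\ref{fact:prox} then gives
\begin{equation}\label{eq:Rg}
  \norm{R_{\gamma g}w}\le\norm w\qquad(w\in\Hcal).
\end{equation}
For the centered problem we write
\[
  u(a):=\grad\psi(a),\qquad p(a):=a-\frac1Du(a).
\]
The next lemma is a form of the weighted off-by-one inequality of Lessard, Recht, and Packard \cite{LRP}.

\begin{lemma}[Storage inequality]\label{lem:storage}
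For the centered problem, all $a,v\in\Hcal$, and all $s\in[0,1]$, we have $0\le S(a)\le\frac D4\norm a^2$ and
\begin{equation}\label{eq:storage}
  S(v)\le sS(a)+\ip{u(v)}{p(v)-s\,p(a)}.
\end{equation}
\end{lemma}

\begin{proof}
Here $S=\psi-\norm{u}^2/(2D)$. Expanding the square in Fact~\ref{fact:smooth} gives
\[
  S(v)\le S(a)+\ip{u(v)}{p(v)-p(a)}.
\]
The choice $v=0$ shows that $S\ge0$. The choice $a=0$ gives $S(v)\le\ip{u(v)}{p(v)}$, and the right side equals $\ip{u(v)}v-\norm{u(v)}^2/D\le\frac D4\norm v^2$. We have now obtained \eqref{eq:storage} for $s=1$ and $s=0$. The general case is a convex combination of these two.
\end{proof}

\section{Global convergence at the exact DRS rate}\label{sec:global}

We begin with the theorem and then prove it in three steps.

\begin{theorem}[Three gradients give the exact rate]\label{thm:main}
Let $\gamma,\alpha>0$ satisfy $\rho<1$, and run Algorithm~\ref{alg:three} from any $z_0$ and $a_{-1}$. Then
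\[
  V_k:=\norm{z_k-z_\star}^2+\frac{4\alpha\rho}{1-\omega^4}\,S(a_{k-1})
\]
satisfies
\begin{equation}\label{eq:contraction}
  V_{k+1}\le\rho^2V_k\qquad(k\ge0).
\end{equation}
Consequently, with $R_0^2:=\norm{z_0-z_\star}^2+L^2\norm{a_{-1}-x_\star}^2$,
\begin{gather*}
  \norm{z_k-z_\star}\le\rho^kR_0,\\
  \max\{\norm{x_k-x_\star},\norm{y_k-x_\star}\}\le(1+\alpha^{-1/2})\,\rho^kR_0 .
\end{gather*}
\end{theorem}

For the proof, center the problem and define the sector form
\[
  Q(z,x):=\ip{z-mx}{Lx-z}.
\]
An exact solve would give $Q(z_k,x_k)\ge0$.

\subsection{Proof step 1: the storage pays for leaving the sector}

\begin{lemma}[Inner estimate]\label{lem:inner}
For arbitrary $z_k$ and $a_{k-1}$, lines 2--5 of Algorithm~\ref{alg:three} give
\begin{equation}\label{eq:inner}
  S(a_k)\le\omega^4S(a_{k-1})+\frac{1-\omega^4}{D}\,Q(z_k,x_k).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and put $v_0=a_{k-1}$. Write $u_j=u(v_j)$, $p_j=p(v_j)$, and
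\[
  h_j:=\frac zL-\frac{u_j}D .
\]
Since $r(v)=mv+u(v)-z$ and $\omega/D=1/L$, we have
\[
  v_j-\frac{r(v_j)}L=\omega p_j+\frac zL,\qquad
  -\frac{r(v_j)}L=h_j-\tau p_j,\qquad
  \ell(v_j)=\frac{z-u_j}m .
\]
In particular $\tau(\ell(v_2)-\ell(v_1))=\omega(h_2-h_1)$. Also $p_2-p_1=v_2-v_1+h_2-h_1$ and $(1+\omega)\tau=1-\omega^2$. Lines 2--4 therefore become
\begin{align*}
  p_1-\omega p_0&=h_1,\\
  p_2-\omega^2p_1&=h_2+\omega h_1,\\
  p_3-\omega p_2&=h_3+\omega^2(h_2-h_1).
\end{align*}
Apply \eqref{eq:storage} to $(a,v)=(v_{j-1},v_j)$ for $j=1,2,3$, with $s=\omega,\omega^2,\omega$, respectively. Multiply the results by $\omega^3,\omega,1$ and add. The terms $S(v_1)$ and $S(v_2)$ cancel, leaving
\begin{equation}\label{eq:sum}
  S(v_3)-\omega^4S(v_0)
  \le\sum_{j=1}^3\mu_j\ip{u_j}{h_j}+\omega^2\ip{u_3-u_2}{h_2-h_1}.
\end{equation}
Set $\bar u=\frac1W\sum_j\mu_ju_j$, $A=u_1-u_2$, and $B=u_3-u_2$. As $h_2-h_1=A/D$, the right side of \eqref{eq:sum} equals
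\[
  W\ip{\bar u}{\frac zL-\frac{\bar u}D}-\frac\Delta D,
  \qquad
  \Delta:=\sum_{j=1}^3\mu_j\norm{u_j-\bar u}^2-\omega^2\ip AB .
\]
Line 5 gives $\bar u=z-mx$, so $z/L-\bar u/D=\tau(Lx-z)/D$. The first term is thus $(1-\omega^4)Q(z,x)/D$.

It remains to show that $\Delta\ge0$. The sum in $\Delta$ equals
\[
  \omega^3\norm A^2+\norm B^2-\frac1W\norm{\omega^3A+B}^2 .
\]
With $M=1+\omega+\omega^2$ we have $W-\omega^3=M$ and $W-1=\omega M$. Hence
\[
  \frac W\omega\,\Delta
  =M\bigl(\norm{\omega A}^2+\norm B^2\bigr)-(2\omega+W)\ip{\omega A}B .
\]
This is nonnegative because $2M-(2\omega+W)=(1-\omega)(1+\omega^2)\ge0$.
\end{proof}

\subsection{Proof step 2: the outer step for an arbitrary inner output}

Put
\[
  c:=\frac1m+\frac1L\in(0,2),\qquad d:=\frac1m-\frac1L=\frac D{mL}\in(0,1).
\]
Then $\delta=|c-1|+d$, and so $\alpha d\le\rho$.

\begin{lemma}[Outer estimate]\label{lem:outer}
For any $z,x\in\Hcal$, the point $z^+=z+2\alpha\bigl(P_{\gamma g}(2x-z)-x\bigr)$ satisfies
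\begin{equation}\label{eq:outer}
  \norm{z^+}^2\le\rho^2\norm z^2-\frac{4\alpha\rho}D\,Q(z,x).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=2x-cz$. Then $z-mx=\frac m2(dz-e)$ and $Lx-z=\frac L2(dz+e)$, whence
\begin{equation}\label{eq:e}
  \norm e^2=d^2\norm z^2-\frac{4d}D\,Q(z,x).
\end{equation}
We have $z^+=(1-\alpha)z+\alpha R_{\gamma g}(2x-z)$ and $2x-z=(c-1)z+e$. By \eqref{eq:Rg},
\[
  \norm{z^+}\le(\rho-\alpha d)\norm z+\alpha d\,\frac{\norm e}d .
\]
The weights $\rho-\alpha d$ and $\alpha d$ are nonnegative and sum to $\rho$. Cauchy--Schwarz gives
\[
  \norm{z^+}^2\le\rho\Bigl[(\rho-\alpha d)\norm z^2+\frac\alpha d\norm e^2\Bigr].
\]
Now substitute \eqref{eq:e}.
\end{proof}

\subsection{Proof step 3: the storage decays fast enough}

\begin{lemma}[Comparison of factors]\label{lem:compare}
We have $\omega^2\le(1-\tau)/(1+\tau)\le\delta\le\rho$.
\end{lemma}

\begin{proof}
The first inequality is $1-\tau^2\le1$. Adding $m\delta\ge2-m$ and $L\delta\ge L-2$ gives the second. The third follows from $\delta<1$ when $\alpha\le1$, and from $\rho\ge\alpha\delta$ when $\alpha>1$.
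\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:inner} by $4\alpha\rho/(1-\omega^4)$ and add \eqref{eq:outer}. The sector terms cancel:
\[
  V_{k+1}\le\rho^2\norm{z_k}^2+\omega^4\,\frac{4\alpha\rho}{1-\omega^4}S(a_{k-1}).
\]
Since $\omega^4\le\rho^2$ and $S\ge0$, this proves \eqref{eq:contraction}. Next,
\[
  \frac{\alpha\rho D}{1-\omega^4}\le\frac{\alpha D}\tau=\alpha dL^2\le L^2,
\]
so Lemma~\ref{lem:storage} gives $V_0\le R_0^2$. The bound for $z_k$ follows.

Let $e_k=2x_k-cz_k$. From \eqref{eq:e}, \eqref{eq:inner}, and $S(a_k)\ge0$ we get
\[
  \norm{e_k}^2\le d^2\norm{z_k}^2+\frac{4d\,\omega^4}{1-\omega^4}S(a_{k-1})
  \le\frac{d\rho}\alpha V_k\le\frac{V_k}\alpha .
\]
The middle step uses $\alpha d\le\rho$ and $\omega^4\le\rho^2$. Finally, $x_k=(cz_k+e_k)/2$ and $\norm{y_k}\le\norm{(c-1)z_k+e_k}$. Both norms are therefore at most $\norm{z_k}+\norm{e_k}$.
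\end{proof}

\begin{corollary}[Oracle counts]\label{cor:count}
Take $\gamma=\gamma_\star$, $\alpha=1$, and $z_0=a_{-1}+\gamma\grad f(a_{-1})$. Let $0<\varepsilon\le R:=\norm{a_{-1}-x_\star}$. Then Algorithm~\ref{alg:three} reaches $\norm{y_k-x_\star}\le\varepsilon$ with at most
\[
  N=1+\left\lceil\frac{\sqrt\kappa}2\log\frac{6\sqrt\kappa R}{\varepsilon}\right\rceil
\]
proximal calls and $3N+1$ gradients.
\end{corollary}

\begin{proof}
Here $L=1+\sqrt\kappa$ and $\norm{z_0-z_\star}\le LR$. Thus $2R_0\le2\sqrt2LR\le6\sqrt\kappa R$. Moreover $\rho=(1-q)/(1+q)\le e^{-2q}$.
\end{proof}

\begin{remark}[Smaller relaxations]
For $\alpha\le1/2$, two gradients already give the factor $\rho$. Take $v_j=v_{j-1}-r_k(v_{j-1})/L$ for $j=1,2$, and set $a_k=v_2$ and $x_k=(\omega\ell_k(v_1)+\ell_k(v_2))/(1+\omega)$. Then $p_j-\omega p_{j-1}=h_j$. The proof of Lemma~\ref{lem:inner} now has no cross term and yields \eqref{eq:inner} with $\omega^2$ in place of $\omega^4$. Since $\rho\ge(1+\delta)/2\ge1/(1+\tau)\ge\omega$, Theorem~\ref{thm:main} holds with the same replacement.
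\end{remark}

\begin{remark}[Why the inner routine has to change]
Condition \eqref{eq:smallgain} cannot simply be deleted from \cite[Thm.~3.1]{M}. On $\R$, take $f(x)=\sigma x^2/2$, let $g$ be the indicator of $\{0\}$, and use $\gamma=\gamma_\star$ and $\alpha=1$. Run the SR1 version of \cite[Alg.~2.1]{M} with empty memory, one undamped predictor step, and both spectral bounds equal to $(1+q/2)/m$. All model updates are then skipped, and each candidate multiplies the residual by $-q/2$. Whenever that residual is nonzero, the candidate passes the tests for $\theta_Q=1/2$ and Armijo constant $1/4$. The iteration is
\[
  z_{k+1}=z_k-2x_k,\qquad x_{k+1}=\frac{1+q/2}{1+q}\,z_{k+1}-\frac q2x_k .
\]
Its characteristic polynomial takes the value $-q^2/(1+q)$ at $-1$, so it has a root below $-1$. The corresponding trajectory diverges, whatever $b_0$ is.
\end{remark}

\section{The optimal rate for each inner budget}\label{sec:budget}

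A \emph{method with budget $b$} is a deterministic procedure that is given $\sigma$, $\beta$, and a point $w_0$. In round $k=1,2,\ldots$ it evaluates $(f,\grad f)$ at no more than $b$ points. It then evaluates one proximal map $P_{\gamma'g}$, with any $\gamma'>0$, at one point, and reports a point $w_k$. Each choice may depend in any way on all earlier answers.

Every version of \eqref{eq:drs} with at most $b$ evaluations per deterministic inner call is such a method, whatever curvature information it stores. Evaluations made during initialization count as extra rounds.

\begin{theorem}[Exact minimax rates]\label{thm:budget}
Let $\kappa>1$ and define
\[
  \lambda_1=1-q,\qquad
  \lambda_2=1+q^2-q\sqrt{3+q^2},\qquad
  \lambda_b=\frac{1-q}{1+q}\quad(b\ge3).
\]
Then $\lambda_1>\lambda_2>\lambda_3$, and the following hold for each $b\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
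\item There are a method with budget $b$ and a constant $C$, depending only on $\kappa$, such that on every problem \eqref{eq:problem}
\[
  \norm{w_k-x_\star}\le C\lambda_b^k\norm{w_0-x_\star}\qquad(k\ge0).
\]
\item Let $\Hcal$ be infinite-dimensional. For every method with budget $b$ there is a problem \eqref{eq:problem} with $x_\star\ne w_0$ such that
\[
  \norm{w_k-x_\star}\ge\lambda_b^k\norm{w_0-x_\star}\qquad(k\ge0).
\]
One may take $g$ to be the indicator of a closed affine subspace.
\end{enumerate}
In particular, no two-gradient inner routine attains the rate of Theorem~\ref{thm:main} at $\gamma=\gamma_\star$ and $\alpha=1$.
\end{theorem}

The value $\lambda_1$ is known from \cite{DT,UBDT}. We include it because the same proof covers it.

Throughout this section $\gamma=\gamma_\star$. Thus $\gamma\sigma=q$, $\gamma\beta=1/q$, and $D=(1-q^2)/q$. Let $\xi=\sqrt{3+q^2}-q$. Then
\begin{equation}\label{eq:xi}
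  \xi^2+2q\xi=3,\quad \lambda_2=1-q\xi,\quad
  \xi^2-1=2\lambda_2,\quad \lambda_2(\xi+2q)=\xi-q .
\end{equation}
The function $s^2+2qs$ increases for $s>0$. It is below $3$ at $s=1$ and equals $3+\lambda_3^2$ at $s=2/(1+q)$. Hence $1<\xi<2/(1+q)$, which proves $\lambda_1>\lambda_2>\lambda_3$.

\subsection{Proof step 1: methods that attain the rates}\label{sec:two}

For budgets below three, the state consists of an anchor $a$ with its gradient, an estimate $\hat x$ of $x_\star$, and an estimate $\hat s$ of $\gamma\grad f(x_\star)$. Write $\hat p=\hat x-q\hat s$ and $\hat u=\hat s-q\hat x$. The gradient step $\mathsf G(t,\chi_1,\chi_2)$ is
\begin{equation}\label{eq:Gstep}
\begin{gathered}
  a^+=\frac{(1-t)\bigl(a-\grad f(a)/\beta\bigr)+t\hat p+q\hat u}{1-q^2},\\
  e=\hat u-\gamma\grad f(a^+)+qa^+,\qquad
  (\hat x^+,\hat s^+)=(\hat x+\chi_1e,\ \hat s+\chi_2e).
\end{gathered}
\end{equation}
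The proximal step $\mathsf P(\nu)$ keeps $a$ and sets
\begin{equation}\label{eq:Pstep}
  y=P_{\gamma g}(\hat x-\hat s),\qquad
  (\hat x^+,\hat s^+)=\bigl(\hat x+\nu(y-\hat x),\ \hat s+\nu(y-\hat x)\bigr).
\end{equation}
Both steps commute with centering if $\gamma\grad f(x_\star)$ is subtracted from $\hat s$. For the centered problem and $\eta\in\R$, define
\[
  N_\eta:=q\norm{\hat x}^2+q\norm{\hat s}^2+\eta\ip{\hat x}{\hat s},
  \qquad
  \Ecal_\eta:=(1-q^2)S(a)+N_\eta .
\]
A superscript $+$ denotes the value after a step. Gradient steps contract the energy but lower $\eta$. The proximal step restores $\eta$.

\begin{lemma}[Gradient step]\label{lem:G}
Suppose that $t\in(0,1)$ and
\begin{gather}
  1+q^2+\eta'=(1-t)(1+q^2+\eta),\label{eq:c1}\\
  2q\chi_1+\eta'\chi_2=t+q^2,\qquad \eta'\chi_1+2q\chi_2=-q(1+t),\label{eq:c2}\\
  (t+q^2)\chi_1-q(1+t)\chi_2=2q.\label{eq:c3}
\end{gather}
Then $\mathsf G(t,\chi_1,\chi_2)$ gives $\Ecal_{\eta'}^+\le(1-t)\Ecal_\eta$.
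\end{lemma}

\begin{proof}
We have $u(a^+)=\hat u-e$ and $(1-q^2)p(a)=a-\grad f(a)/\beta$. Hence \eqref{eq:Gstep} gives
\[
  (1-q^2)\bigl[p(a^+)-(1-t)p(a)\bigr]=t\hat p+qe .
\]
By \eqref{eq:storage} with $s=1-t$,
\[
  (1-q^2)\bigl[S(a^+)-(1-t)S(a)\bigr]
  \le t\ip{\hat u}{\hat p}-\ip e{t\hat p-q\hat u}-q\norm e^2 .
\]
Note that $t\hat p-q\hat u=(t+q^2)\hat x-q(1+t)\hat s$. Conditions \eqref{eq:c2}--\eqref{eq:c3} imply $q\chi_1^2+q\chi_2^2+\eta'\chi_1\chi_2=q$. Expanding and using \eqref{eq:c2} once more,
\[
  N_{\eta'}^+=N_{\eta'}+\ip e{t\hat p-q\hat u}+q\norm e^2 .
\]
Finally $N_\eta=(1+q^2+\eta)\ip{\hat x}{\hat s}-\ip{\hat u}{\hat p}$, so \eqref{eq:c1} gives
\[
  N_{\eta'}+t\ip{\hat u}{\hat p}=(1-t)N_\eta .
\]
Add the last three displays.
\end{proof}

\begin{lemma}[Proximal step]\label{lem:P}
If $-2q<\eta'<\eta<2q$ and $\nu=(\eta-\eta')/(2q+\eta)$, then $\mathsf P(\nu)$ gives $\Ecal_\eta^+\le\Ecal_{\eta'}$.
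\end{lemma}

\begin{proof}
Let $\zeta_\pm=\hat x\pm\hat s$, so that $4N_\eta=(2q+\eta)\norm{\zeta_+}^2+(2q-\eta)\norm{\zeta_-}^2$. Step \eqref{eq:Pstep} fixes $\zeta_-$ and replaces $\zeta_+$ by $(1-\nu)\zeta_++\nu R_{\gamma g}\zeta_-$. Since $\nu\in(0,1)$, convexity and \eqref{eq:Rg} give
\[
  4N_\eta^+\le(2q+\eta')\norm{\zeta_+}^2+(\eta-\eta')\norm{\zeta_-}^2+(2q-\eta)\norm{\zeta_-}^2=4N_{\eta'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}\textup{(a)}]
The first round only evaluates $\grad f(w_0)$ and reports $w_0$. For $b\ge3$, continue with Algorithm~\ref{alg:three}, initialized as in Corollary~\ref{cor:count} with $a_{-1}=w_0$, and apply Theorem~\ref{thm:main}.

For $b=2$, start from $a=\hat x=w_0$ and $\hat s=\gamma\grad f(w_0)$. Put
\[
  \eta_j=(1-q^2)\lambda_2^{\,j-1}-1-q^2\qquad(j=0,1,2).
\]
From $\lambda_3<\lambda_2<1$ we get $-2q<\eta_2<\eta_1<\eta_0<2q$. Each later round performs
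\[
  \mathsf G\Bigl(q\xi,\frac\xi2,-\frac12\Bigr),\qquad
  \mathsf G\Bigl(q\xi,\frac\xi{\lambda_2},\frac1{\lambda_2}\Bigr),\qquad
  \mathsf P\Bigl(\frac{\eta_0-\eta_2}{2q+\eta_0}\Bigr)
\]
and reports $\hat x$. We check Lemma~\ref{lem:G} for the $j$th gradient step with $(\eta,\eta')=(\eta_{j-1},\eta_j)$. Condition \eqref{eq:c1} holds because $1-t=\lambda_2$. In the first step $\eta_1=-2q^2$, so \eqref{eq:c2} is immediate and \eqref{eq:c3} reads $\xi^2+2q\xi=3$. In the second step $\eta_2=-2q^2-q\xi(1-q^2)$. After multiplication by $\lambda_2/q$, conditions \eqref{eq:c2}--\eqref{eq:c3} read
\begin{gather*}
  \xi-q-q\lambda_2=\lambda_2(\xi+q),\qquad
  2-2q\xi-\xi^2+q^2\xi^2=-\lambda_2(1+q\xi),\\
  \xi^2-1=2\lambda_2 .
\end{gather*}
All three follow from \eqref{eq:xi}. By Lemmas~\ref{lem:G} and~\ref{lem:P}, each round contracts $\Ecal_{\eta_0}$ by the factor $\lambda_2^2$. We have $\Ecal_{\eta_0}\ge(q-|\eta_0|/2)\norm{\hat x}^2$. By Lemma~\ref{lem:storage} and smoothness, the initial energy is at most $\norm{w_0-x_\star}^2$ times a function of $\kappa$. This proves the claim.

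For $b=1$, argue in the same way with the single gradient step $\mathsf G(t,1,0)$, where $t=q(2-q)$. The hypotheses of both lemmas hold with $\eta=q-q^2$ and $\eta'=-q(1+t)$, and $1-t=\lambda_1^2$.
\end{proof}

\subsection{Proof step 2: functions that reveal one coordinate per call}

Let $\mathbf e_1,\mathbf e_2,\ldots$ be the standard basis of $\ell^2$. Let $E_j$ be the span of the first $j$ of these vectors, with $E_0=\{0\}$. The construction below follows the pattern of \cite{DT}. The added freedom is that the gradient $G$ of $f$ at the intended solution $X$ need not vanish.

\begin{lemma}[Chain function]\label{lem:chain}
Let $X,G,Y\in\ell^2$, and put $U=G-qX$ and $P=X-qG$. Suppose that, for all $j\ge1$,
\begin{equation}\label{eq:chain}
  \Gamma_j:=Y_j(Y_j+U_j)\ge0,\qquad
  Y_{j+1}P_{j+1}=(Y_j+U_j)(P_j-qY_j).
\end{equation}
Then there is a convex $D$-smooth function $\Psi$ on $\ell^2$ such that $\grad\Psi(X)=U$ and $\grad\Psi(E_{j-1})\subseteq E_j$ for all $j\ge1$. If $Y_j=0$, then $\grad\Psi(E_{j-1})\subseteq E_{j-1}$.
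\end{lemma}

\begin{proof}
Define
\[
  u^j=\sum_{i<j}U_i\mathbf e_i-Y_j\mathbf e_j,\qquad c^j=\sum_{i<j}\Gamma_i .
\]
These converge to $u^\infty=U$ and $c^\infty=\sum_i\Gamma_i<\infty$. For a probability vector $\pi$ on $\{1,2,\ldots,\infty\}$, let $(u^\pi,c^\pi)=\sum_j\pi_j(u^j,c^j)$. Because of the convergence just noted, these pairs form a compact convex set. Put
\begin{equation}\label{eq:Psi}
  \Psi(a)=\max_\pi\left\{\ip{u^\pi}a-\frac1D\Bigl(c^\pi+\frac12\norm{u^\pi}^2\Bigr)\right\}.
\end{equation}
This is the conjugate of a proper, closed, $1/D$-strongly convex function. By Fact~\ref{fact:conj}, $\Psi$ is convex and $D$-smooth, and $\grad\Psi(a)=u^\pi$ for every maximizer $\pi$.

Let $a\in E_{j-1}$, and let $\pi$ be a maximizer. Form $\pi'$ by moving the mass $B=\sum_{i>j}\pi_i$ to the index $j$, and put $A=\pi_j+B\le1$. The vectors $u^\pi$ and $u^{\pi'}$ agree in their first $j-1$ coordinates, so $\ip{u^\pi}a=\langle u^{\pi'},a\rangle$. Their $j$th coordinates are $-AY_j+B(Y_j+U_j)$ and $-AY_j$, respectively, and $u^{\pi'}\in E_j$. Therefore
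\[
  c^\pi-c^{\pi'}\ge B\Gamma_j,\qquad
  \tfrac12\|u^\pi\|^2-\tfrac12\|u^{\pi'}\|^2\ge-AB\Gamma_j\ge-B\Gamma_j .
\]
So $\pi'$ is also a maximizer, and $\grad\Psi(a)=u^{\pi'}$. This vector lies in $E_j$, and it lies in $E_{j-1}$ if $Y_j=0$.

Now take $a=X$. The objective in \eqref{eq:Psi} is concave in $\pi$. The unit mass at $\infty$ is thus a maximizer provided that
\[
  \ip{u^j-U}{X-U/D}+(c^\infty-c^j)/D\le0\qquad(j\ge1).
\]
Since $(1-q^2)(X-U/D)=P$ and $(1-q^2)/D=q$, this condition reads
\[
  -Y_jP_j+\sum_{i\ge j}(q\Gamma_i-U_iP_i)\le0 .
\]
By \eqref{eq:chain}, $q\Gamma_i-U_iP_i=Y_iP_i-Y_{i+1}P_{i+1}$. The sum telescopes to $Y_jP_j$, so equality holds. Hence $\grad\Psi(X)=U$.
\end{proof}

\subsection{Proof step 3: the hard problems}

\begin{proof}[Proof of Theorem~\ref{thm:budget}\textup{(b)}]
After a translation and a rescaling of the objective, we may assume $w_0=0$, $\sigma=q$, and $\beta=1/q$.

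\emph{The data.} We build $X,G,Y$ from blocks of length $n$, each block being $\lambda_b$ times the one before it. The first blocks are as follows.
\[
\begin{array}{c|c|c|c}
 & b=1 & b=2 & b\ge3\\ \hline
 n & 1 & 2 & 2\\
 X & 1 & (\xi,\ \xi) & (1,\ 1)\\
 G & 0 & (-1,\ 1) & (-1,\ 1)\\
 Y & 1 & (2,\ \lambda_2) & (1+q,\ 0)\\ \hline
 Y+U & 1-q & (\lambda_2,\ 2\lambda_2) & (0,\ 1-q)\\
 P & 1 & (\xi+q,\ \xi-q) & (1+q,\ 1-q)
\end{array}
\]
Clearly $\Gamma_j\ge0$. By homogeneity, the identity in \eqref{eq:chain} needs checking only for $j\le n$, where $Y_{n+1}P_{n+1}=\lambda_b^2Y_1P_1$.
\begin{itemize}[leftmargin=2em]
\item For $b=1$ it reads $\lambda_1^2=(1-q)^2$.
\item For $b=2$, both sides equal $\lambda_2(\xi-q)$ at $j=1$. At $j=2$ it reads $2\lambda_2^2(\xi+q)=2\lambda_2(\xi-q-q\lambda_2)$, which holds by \eqref{eq:xi}.
\item For $b\ge3$, both sides vanish at $j=1$. At $j=2$ it reads $\lambda_b^2(1+q)^2=(1-q)^2$.
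\end{itemize}
Let $\Psi$ be given by Lemma~\ref{lem:chain}. Let $\mathcal C\subseteq\ell^2$ be the subspace of sequences that are constant on each block, and let $\Pi$ be its orthogonal projector. Then $X\in\mathcal C$, $G\perp\mathcal C$, and $\Pi E_{nk}\subseteq E_{nk}$ for all $k$.

For a linear isometry $J:\ell^2\to\Hcal$, define
\[
  f(x)=\frac q2\norm x^2+\Psi(J^*x),
\]
and let $g$ be the indicator of $\{x:J^*x\in\mathcal C\}$. Then $f$ is $q$-strongly convex and $1/q$-smooth. For every $\gamma'>0$,
\[
  \grad f(x)=qx+J\grad\Psi(J^*x),\qquad
  P_{\gamma'g}x=x+J(\Pi-I)J^*x .
\]
The point $JX$ is feasible, and $\grad f(JX)=JG$ is orthogonal to the feasible subspace. Thus $x_\star=JX$.

\emph{The choice of $J$.} We use a resisting oracle \cite{NY}. The vectors $J\mathbf e_1,J\mathbf e_2,\ldots$ are fixed one by one while the method runs. Each is a unit vector orthogonal to its predecessors and to all points queried or reported so far. If $j$ of them have been fixed when a point $x$ is queried or reported, then $J^*x$ is already determined and lies in $E_j$.

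Suppose that round $k$ starts with $j=n(k-1)$. At a call to $(f,\grad f)$, fix $J\mathbf e_{j+1}$ if $Y_{j+1}\ne0$, and fix nothing otherwise. By Lemma~\ref{lem:chain}, this determines the answer. For $b\le2$, these calls fix at most $b=n$ vectors in the round. For $b\ge3$ they fix at most one, because $Y_{2k}=0$. So $j\le nk$ when the proximal call is made. At that call, fix the remaining vectors up to $J\mathbf e_{nk}$. Since $\Pi E_{nk}\subseteq E_{nk}$, this answer is determined too, and the round ends with $j=nk$.

Induction defines an isometry $J$ that is consistent with all the answers, and $J^*w_k\in E_{nk}$ for every $k$. Therefore
\[
  \norm{w_k-x_\star}\ge\norm{J^*w_k-X}
  \ge\Bigl(\sum_{i>nk}X_i^2\Bigr)^{1/2}=\lambda_b^k\norm{x_\star}.\qedhere
\]
\end{proof}

\begin{remark}[Finite dimension]
To obtain (b) for $k\le K$ only, restrict $\Psi$ and $\mathcal C$ to $E_{nK}+\R X$. This space contains $X$ and is invariant under $\Pi$. The first $K$ rounds involve at most $(b+2)K$ queried or reported points, so the argument works whenever $\dim\Hcal\ge(b+4)K+1$. Hence no bound with a factor below $\lambda_b$ can hold in finite dimensions with a constant independent of the dimension.
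\end{remark}

\section{Cost and scope}\label{sec:scope}

\paragraph{Work per iteration}
Apart from its oracle calls, Algorithm~\ref{alg:three} stores a fixed number of vectors and forms linear combinations of them. It needs no function values, inner products, or acceptance tests. Like the certified method of \cite{M}, it needs $\sigma$ and $\beta$.

\paragraph{Choosing a budget}
As $q\to0$, we have $1-\lambda_b=2\sin(b\pi/6)\,q+O(q^2)$ for $b=1,2,3$. If only gradients are counted, $b=1$ is best. Prox-ITEM is optimal in that model \cite{UBDT}, and the leading constant of Algorithm~\ref{alg:three} is $3/2$ times as large. Once a proximal call costs more than $(\sqrt3-1)/2\approx0.37$ gradients, the two-gradient method has a smaller leading cost than Prox-ITEM. At equal costs, the coefficient of $\log(1/\varepsilon)$ falls from $2\sqrt\kappa$ to $\sqrt{3\kappa}$. Three gradients are best when the cost ratio exceeds $1+2\sqrt3$.

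\paragraph{Monotone operators}
The upper bounds use $g$ only through \eqref{eq:Rg}. They remain valid for $0\in\grad f(x)+Bx$ with $B$ maximally monotone, if $P_{\gamma g}$ is replaced by $(I+\gamma B)^{-1}$.

\paragraph{Limits of the results}
The lower bounds concern deterministic methods and dimension-free guarantees, and the hard functions need not be twice differentiable. They do not rule out faster asymptotic convergence under more smoothness \cite{VL}, or superlinear convergence in a fixed dimension \cite{MP}. Curvature recycling may therefore still help on particular problems. We report no numerical experiments.

\section{Conclusion}

A fixed inner budget need not slow the worst-case rate of DRS. Three gradients reproduce the sector inequality of the smooth proximal map up to a storage term, and that term decays at least as fast as the outer error bound. This removes the small-gain condition and recovers the factor of exact DRS over the whole admissible parameter range.

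Matching upper and lower bounds settle the optimal rate for every fixed budget. They show that three is the smallest budget that attains the best DRS factor, for every $\kappa>1$. Whether randomization can lower this number remains open.

\appendix
\section{Standard convex-analytic facts}\label{app:facts}

The following statements hold in every real Hilbert space; see \cite[Chs.~18, 23, and~24]{BC}.

\begin{fact}\label{fact:prox}
If $g$ is proper, closed, and convex, then $P_{\gamma g}$ and $2P_{\gamma g}-I$ are nonexpansive. Moreover, $y=P_{\gamma g}w$ if and only if $w-y\in\gamma\partial g(y)$.
\end{fact}

\begin{fact}\label{fact:smooth}
If $\psi$ is convex and $D$-smooth, then for all $a,v$,
\[
  \psi(a)\ge\psi(v)+\ip{\grad\psi(v)}{a-v}+\frac1{2D}\norm{\grad\psi(a)-\grad\psi(v)}^2 .
\]
\end{fact}

\begin{fact}\label{fact:conj}
If $h$ is proper, closed, and $1/D$-strongly convex, then its conjugate $h^*$ is convex and $D$-smooth. The gradient $\grad h^*(a)$ is the unique maximizer of $u\mapsto\ip ua-h(u)$.
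\end{fact}

\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BLS} S.~Bubeck, Y.~T. Lee, and M.~Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

\bibitem{DT} Y.~Drori and A.~Taylor, On the oracle complexity of smooth strongly convex minimization, \emph{J. Complexity} 68 (2022), 101590.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, \emph{Math. Program.} 55 (1992), 293--318.

\bibitem{EY} J.~Eckstein and W.~Yao, Relative-error approximate versions of Douglas--Rachford splitting and special cases of the ADMM, \emph{Math. Program.} 170 (2018), 417--444.

\bibitem{GB} P.~Giselsson and S.~Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, \emph{IEEE Trans. Automat. Control} 62 (2017), 532--544.

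\bibitem{Lan} G.~Lan, Gradient sliding for composite optimization, \emph{Math. Program.} 159 (2016), 201--235.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{LM} P.-L. Lions and B.~Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{M} M.~Maharramov, Curvature recycling Douglas--Rachford splitting: transported quasi-Newton models for expensive smooth proximal subproblems, arXiv:2607.22895, 2026.

\bibitem{MP} A.~Mokhtari and F.~Patitucci, Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse, arXiv:2610.40608, 2026.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

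\bibitem{TD} A.~Taylor and Y.~Drori, An optimal gradient method for smooth strongly convex minimization, \emph{Math. Program.} 199 (2023), 557--594.

\bibitem{UBDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929, 2026.

\bibitem{VFL} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, \emph{IEEE Control Syst. Lett.} 2 (2018), 49--54.

\bibitem{VL} B.~Van Scoy and L.~Lessard, The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions, arXiv:2506.01168, 2025.

\end{thebibliography}

\end{document}
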